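# The Frobenius Lipschitz Constant of a Non Commutative Convolutional Filter Cannot Be Computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask on how large matrices the frequency response of a non commutative filter must be tested in order to determine its Lipschitz constant on all signal models. For commuting shift operators and the Frobenius norm, scalars suffice. We show that without commutativity no computable size suffices, and no other algorithm finds the constant either. This holds already for filters of order two, whose constant can be approximated within a factor $\sqrt\pi$ but not within $1+c$, for some absolute $c>0$. For order three no constant factor is attainable. With two shift operators no factor subexponential in the order is attainable. We also settle the question for all Schatten norms. If perturbations are measured with exponent $q$ and their effect with exponent $s\ge q$, the constant is computable unless $1<q=s<\infty$, and we give explicit testing dimensions in the computable cases. The negative results rest on the theorem MIP\* = RE. They apply to multigraphs with nonnegative weights and to neural networks with one layer.

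## I. Introduction

A convolutional filter is a list of coefficients that can be run on many domains. A network trained on one graph can therefore be used on another, and one wants stability guarantees that belong to the filter and hold wherever it is run. For Euclidean, graph and other commutative convolutions, such guarantees are expressed through scalar frequency responses [2]–[4]. The simplest one concerns the Frobenius norm, in which a polynomial has the same Lipschitz constant on commuting Hermitian matrices of any size as on scalars.

Parada-Mayorga, Butler and Ribeiro [1], [5] extended this program to non commutative algebras. In their theory frequencies are tuples of matrices, and the Lipschitz condition is imposed on matrices as large as the largest irreducible component of the model. Their stability proof bounds the Fréchet derivative of the filter as an operator for the Frobenius norm. Velasco, O'Hare, Rychtenberg and Villar [6] later obtained bounds valid in every dimension by summing absolute values of coefficients. These are easy to evaluate, but they ignore cancellation between monomials.

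Neither approach says how to find the true constant. This suggests the following question: *given a filter, on matrices of what size must its frequency response be tested to obtain its Lipschitz constant on all models?* The answer depends on the norms. Our first contribution is a classification.

**(C1)** The Lipschitz constant from the Schatten $q$-norm to the Schatten $s$-norm, $q\le s$, is computable from the filter if and only if we are not in the case $1<q=s<\infty$. In the computable cases an explicit testing dimension suffices (Theorem 1 and Corollary 1).

The exceptional cases include the Frobenius norm. With one shift operator, the exponents $1<q<\infty$ are exactly those for which testing on scalars loses only a constant factor [7]. The norms that are easiest for graphs are thus the hardest for multigraphs. Our next contributions locate where the difficulty begins.

**(C2)** For each $1<q<\infty$ there is $c_q>0$ such that the constant of a filter of *order two* cannot be approximated within a factor below $1+c_q$ (Theorem 2). In the Frobenius norm, matrices of size two determine it within $\sqrt\pi$ (Proposition 2).

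**(C3)** For filters of *order three*, the Frobenius constant cannot be approximated within any constant factor (Theorem 3).

**(C4)** With *two generators*, the constant of a filter of order $K$ cannot be approximated within any computable factor $2^{o(K)}$ (Theorem 4 and Corollary 3). The coefficient bound of [6] attains $2^{O(K)}$, so it has the best possible type of worst case guarantee.

**(C5)** These obstructions persist for multigraphs with nonnegative weights, and for the mean square stability of a single ReLU layer (Proposition 1 and Theorem 5).

Lipschitz constants of ordinary ReLU networks are NP-hard to compute [8], but the problem is finite because the input dimension is fixed. Here the dimension is free, and the source of hardness is the theorem MIP\* = RE of Ji, Natarajan, Vidick, Wright and Yuen [9], together with [10]–[12]. That theorem is known to make suprema of traces [13] and C\*-tensor norms [14] uncomputable; see [15] for a related positivity problem. In contrast, the universal norm of a polynomial in free unitaries is computable [16].

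The Frobenius derivative norm in [1] is a tensor norm, so a connection with these results is to be expected. However, a derivative is a very special tensor, which for order two is affine in the shifts. For $q\ne2$ its norm is not a C\*-tensor norm. Our work consists of encoding games under these restrictions and proving the complementary positive results.

## II. Non Commutative Filters

We use algebraic signal models $(\mathcal A,\mathcal M,\rho)$ as in [1]. The algebra $\mathcal A=\mathbb C\langle t_1,\dots,t_m\rangle$ consists of polynomials in $m$ non commuting generators. Signals lie in a finite dimensional Hilbert space $\mathcal M$, and the homomorphism $\rho$ is specified by the shift operators $S_i=\rho(t_i)$.

A filter is a finite sum $p=\sum_w c_ww$ over words in the generators, with real coefficients. It maps a signal $\mathbf x$ to $p(S)\mathbf x$, where $S=(S_1,\dots,S_m)$. Its *order* $K$ is the largest length $|w|$ of a word that occurs. It is *symmetric* if reversing all words leaves it unchanged. We put
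$$\beta(p)=\sum_w|w|\,|c_w|,$$
which is the sum over the generators of the expansion constants of [6]. Filters given to or produced by algorithms have rational coefficients.

Some normalization of the shifts is needed, since even $t_1^2$ is not globally Lipschitz.

**Definition 1 (Normalized models).** We denote by $\mathcal D_r$ the set of $m$-tuples of Hermitian $r\times r$ matrices of operator norm at most one.

**Example 1 (Multigraphs).** An undirected weighted multigraph, with loops allowed, has one adjacency matrix for each class of edges. We call $S\in\mathcal D_r$ a *multigraph* if all entries of all $S_i$ are real and nonnegative.

## III. Spectral Representations and Lipschitz Constants

Every normalized model is an orthogonal sum of irreducible ones, which are its frequencies. The frequency response of $p$ at size $r$ is the map $S\mapsto p(S)$ on $\mathcal D_r$.

The Schatten norm $\|X\|_q$ is the $\ell^q$ norm of the singular values of $X$. Thus $q=2$ gives the Frobenius norm and $q=\infty$ the operator norm. For a tuple we set $\|T\|_q=\|T_1\oplus\dots\oplus T_m\|_q$. All exponents are rational or infinite, and $1/q+1/q'=1$.

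**Definition 2 (Lipschitz constants).** For $1\le q\le s\le\infty$, let
$$L^{(r)}_{q,s}(p)=\sup_{S\ne\tilde S\in\mathcal D_r}\frac{\|p(\tilde S)-p(S)\|_s}{\|\tilde S-S\|_q},\qquad L_{q,s}(p)=\sup_rL^{(r)}_{q,s}(p).$$
When $s=q$ we write $L_q^{(r)}$ and $L_q$.

Padding with zeros shows that these constants increase with $r$. We exclude $s<q$ because taking direct sums then makes the supremum infinite for nonconstant filters.

The Fréchet derivative of $p$ is
$$D_p(S)\{T\}=\sum_wc_w\sum_{w=a\,t_i\,b}a(S)\,T_i\,b(S).\tag{1}$$
In particular $\|D_p(S)\{T\}\|_s\le\beta(p)\|T\|_s$. Since $\mathcal D_r$ is convex with nonempty interior,
$$L^{(r)}_{q,s}(p)=\max\big\{\|D_p(S)\{T\}\|_s:\ S\in\mathcal D_r,\ T\text{ Hermitian},\ \|T\|_q\le1\big\}.\tag{2}$$
For a given $r$, a grid search evaluates (2) to any accuracy.

Following [1, Def. 9], we also define the *integral Lipschitz constant* $I_q(p)$. It is the supremum of $\|D_p(S)\{T\}\|_q$ over all normalized models and all tuples $T$ whose only nonzero entry is $T_i=HS_i$, with $\|H\|_q\le1$.

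**Example 2 (Commuting shifts).** Suppose that each of $S,\tilde S$ is a commuting tuple. Let $u_k,\tilde u_l$ be their joint eigenvectors and $\lambda_k,\tilde\lambda_l\in[-1,1]^m$ their joint eigenvalues. Then
$$\|p(\tilde S)-p(S)\|_2^2=\sum_{k,l}|p(\tilde\lambda_l)-p(\lambda_k)|^2|\langle u_k,\tilde u_l\rangle|^2\le L_2^{(1)}(p)^2\,\|\tilde S-S\|_2^2 .$$
This is the classical reason why scalars suffice.

**Remark 1.** Even for one model, the size prescribed in [1] is too small. Take $p=t_1t_2-t_2t_1$, $S_1=\operatorname{diag}(1,-1)$ and $S_2=0$. All frequencies are scalars, and $p$ vanishes on scalars. Yet adding $\epsilon$ to the off-diagonal entries of $S_2$ changes $p(S)$ by $2|\epsilon|$ in operator norm. So [1, Thm. 3] needs a stronger hypothesis.

The reason is that (1) splits into orthogonal blocks indexed by *pairs* of frequencies. The same splitting bounds the first order Frobenius sensitivity by $L_2^{(2r)}(p)$ when all frequencies have size at most $r$. A guarantee for all models requires $L_2(p)$.

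**Proposition 1.** *Let $1\le q\le\infty$.*

*(a) The value of $L_q(p)$ is unchanged if $S$ and $\tilde S$ are restricted to multigraphs.*

*(b) If $p$ has order $K$, then $L_q(p)\le\beta(p)\le m(K+1)^3(5m)^KL_q(p)$.*

*Proof.* See Appendix B-A. ∎

By part (a), every result about $L_q$ below is also a result about multigraph signal processing.

## IV. Computability Theorems

We call a constant *computable* if an algorithm, given $p$ and a rational $\epsilon>0$, finds it within $\epsilon$. We start with the cases in which testing works.

**Theorem 1.** *Let $p$ have order $K\ge1$, and put $d_K=1+m+\dots+m^{K-1}$.*

*(a) If $q=1$ or $s=\infty$, then $L_{q,s}(p)=L_{q,s}^{(2d_K)}(p)$.*

*(b) If $q<s$, then for every integer $j\ge1$,*
$$L_{q,s}(p)\le L_{q,s}^{(jd_K)}(p)+\beta(p)\,j^{1/s-1/q}.$$

*Proof.* See Appendix B-B. ∎

Part (a) gives a verifiable form of the additive bound in [1]. Suppose $T=\tilde S-S$ satisfies the condition $\|T_i\|_2\le\delta\|T_i\|_\infty$ used there. Then, on normalized models of every size,
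$$\|p(\tilde S)\mathbf x-p(S)\mathbf x\|\le\sqrt m\,\delta\,L^{(2d_K)}_{2,\infty}(p)\,\max_i\|T_i\|_\infty\,\|\mathbf x\|.\tag{3}$$

The error in part (b) stops decaying when $s=q$. The next theorem shows that no other argument can fill this gap. Below, $\mathsf M$ denotes a Turing machine started on an empty tape.

**Theorem 2 (Order two).** *For each $1<q<\infty$ there are a constant $c_q>0$ and an algorithm that maps $\mathsf M$ to a symmetric filter $p$ of order two such that*
$$L_q(p)\ge1+c_q\ \text{ if $\mathsf M$ halts},\qquad L_q(p)\le1\ \text{ otherwise}.$$

*Proof.* See Appendix B-D. ∎

The order cannot be lowered, since $L_q(c_0+\sum_ic_it_i)$ is the $\ell^{q'}$ norm of $(c_1,\dots,c_m)$.

**Corollary 1.** *The constant $L_{q,s}$ is computable if and only if $q<s$ or $q=s\in\{1,\infty\}$.*

*Proof.* In these cases combine Theorem 1 with (2). In the other cases an algorithm would decide the halting problem, by Theorem 2. ∎

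In the Frobenius norm the gap in Theorem 2 has to be bounded.

**Proposition 2.** *Every filter of order two satisfies $L_2(p)\le\sqrt\pi\,L_2^{(2)}(p)$. If it is symmetric, then $L_2(p)\le\sqrt{\pi/2}\,L_2^{(1)}(p)$.*

*Proof.* See Appendix B-E. ∎

At the next order, small matrices do not give even a rough estimate.

**Theorem 3 (Order three).** *For each $1<q<\infty$ and $\alpha>1$ there is an algorithm that maps $\mathsf M$ to a filter $p$ such that*
$$L_q(p)\ge\alpha\ \text{ if $\mathsf M$ halts},\qquad L_q(p)\le1\ \text{ otherwise}.$$
*The order of $p$ is at most three if $q\le2$, and at most five if $q>2$.*

*Proof.* See Appendix B-F. ∎

In Theorems 2 and 3 the number of generators depends on $\mathsf M$. We now fix it at two and let the order grow.

**Theorem 4 (Two generators).** *For each $1<q<\infty$ there is an algorithm that computes from $\mathsf M$ an integer $C$ and filters $p_1,p_2,\dots$ in two generators with the following properties. The order of $p_k$ is at most $Ck$, and $\|p_k(S)\|_\infty\le1$ on all normalized models. Moreover, for all $k$:*

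*(a) if $\mathsf M$ halts, then $L_q(p_k)$ and $I_q(p_k)$ are at least $2^{k/q}$;*

*(b) if $\mathsf M$ does not halt, then $L_q(p_k)$ and $I_q(p_k)$ are at most $C$.*

*Proof.* See Appendix B-G. ∎

Thus one cannot decide whether a family of filters is uniformly stable or has exponentially growing sensitivity.

We can now answer the question of the introduction. For $\alpha>1$, let $r_q(m,K,\alpha)$ be the least $r$ such that $L_q(p)\le\alpha L_q^{(r)}(p)$ for all filters with $m$ generators and order at most $K$.

**Corollary 2 (Testing dimension).** *Let $1<q<\infty$. The number $r_q(m,K,\alpha)$ is finite. It has no computable upper bound in any of the following regimes:*

1. *$K=2$, a fixed $\alpha<1+c_q$, and variable $m$;*
2. *$K=3$ (or $K=5$ if $q>2$), any fixed $\alpha$, and variable $m$;*
3. *$m=2$, any fixed $\alpha$, and variable $K$.*

*Proof.* By Proposition 1(b), $L_q$ is a norm on the finite dimensional space of such filters modulo constants. The seminorms $L_q^{(r)}$ increase to it. By Dini's theorem they converge uniformly on its unit sphere, which proves finiteness.

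In each regime, Theorems 2–4 give filters with $L_q\ge\alpha'$ if $\mathsf M$ halts and $L_q\le1$ otherwise, for a fixed $\alpha'>\alpha$. In the third regime we use $p_k/C$ with $k$ large. At a testing dimension $r$ these cases give $L_q^{(r)}\ge\alpha'/\alpha$ and $L_q^{(r)}\le1$. If such an $r$ were computable, evaluating (2) would decide halting. ∎

**Corollary 3.** *Let $1<q<\infty$, and let $\kappa:\mathbb N\to\mathbb N$ be computable with $\kappa(K)=o(K)$. No algorithm returns, for every filter $p$ in two generators, a rational $\hat L$ with*
$$L_q(p)\le\hat L\le2^{\kappa(K)}L_q(p),$$
*where $K$ is the order of $p$. The same holds for $I_q$.*

*Proof.* The order $K_k$ of $p_k$ is at most $Ck$. A search therefore finds $k$ with $C2^{\kappa(K_k)}<2^{k/q}$. For this filter, $\hat L\le C2^{\kappa(K_k)}$ holds exactly when $\mathsf M$ does not halt. ∎

**Remark 2.** Consider any family of valid upper bound certificates that an algorithm can enumerate, such as a hierarchy of sums of squares. For every $\alpha$, some filter of order at most three has $L_2\le1$ but no certificate of $L_2<\alpha$. Otherwise Theorem 3 would let us enumerate the machines that do not halt.

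### A. Stability of Non Commutative Algebraic Neural Networks

Consider the layer $\Phi(\mathbf x,S)=\eta(p(S)\mathbf x)$, where $\eta$ is the pointwise ReLU and $\mathbf x$ is a real standard Gaussian signal. Its *mean square stability constant* is the least $L$ such that
$$\big(\mathbb E\|\Phi(\mathbf x,\tilde S)-\Phi(\mathbf x,S)\|^2\big)^{1/2}\le L\,\|\tilde S-S\|_2$$
for all pairs of multigraphs on a common set of nodes.

**Theorem 5.** *The mean square stability constant of $\Phi$ equals $L_2(p)/\sqrt2$.*

*Proof.* See Appendix B-H. ∎

The layer therefore inherits all our results about $L_2$. Its constant is not computable even with one feature and a filter of order two.

## V. Discussion and Conclusions

Whether stability can be read from a matrix frequency response depends on the norms. If the effect of a perturbation is measured in the operator norm, matrices of size $2d_K$ give the exact constant. If perturbation and effect are both measured in the Frobenius norm, some finite size gives any prescribed accuracy, but that size has no computable bound. The Frobenius estimate is only an intermediate step in [1], and (3) shows how to avoid it.

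The negative results concern the worst case over filters and over models of all sizes. The filters in the reductions are very large, and we make no claim about those produced by training. We have also assumed Hermitian shifts. Theorems 2 and 3 use our choice of norm on tuples, while Theorem 4 holds, up to constants, for any norm combining $\|T_1\|_q$ and $\|T_2\|_q$.

Two thresholds remain open. For symmetric filters of order two, the best computable approximation factor for $L_2$ lies between $1+c_2$ and $\sqrt{\pi/2}$. For $q>2$ we have not determined the least order at which all constant factors become unattainable.

## Appendix A: Basic Facts on Games and Schatten Norms

**Games.** A game $G$ has a finite set of questions, $n$ possible answers, and a finite list $\Omega$ of question pairs $(x,y)$, with repetitions allowed. Each pair has a set $W_{xy}$ of winning answer pairs. Writing $\mathbb E$ for the average over $\Omega$, the entangled value is
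$$\omega(G)=\sup\ \mathbb E\sum_{(a,b)\in W_{xy}}\operatorname{tr}(Z^*A_{x,a}ZB_{y,b}).\tag{4}$$
The supremum is over square matrices of all sizes with $\|Z\|_2=1$, $A_{x,a},B_{y,b}\succeq0$, $\sum_aA_{x,a}\preceq I$ and $\sum_bB_{y,b}\preceq I$. This is the usual definition with the shared state written as a matrix. Incomplete measurements can be completed without lowering the value.

We call $G$ *perfect* if there are orthogonal projections $E_{x,a}$ on some $\mathbb C^d$ with $\sum_aE_{x,a}=I$ such that, for every $(x,y)\in\Omega$,

- $E_{x,a}$ and $E_{y,b}$ commute for all $a,b$;
- $E_{x,a}E_{y,b}=0$ whenever $(a,b)\notin W_{xy}$.

Such projections are known as a perfect oracularizable synchronous strategy. We use three published results.

**(G1)** [9] An algorithm maps $\mathsf M$ to a game that is perfect if $\mathsf M$ halts and has $\omega\le1/2$ otherwise. The projections come from the value one PCC strategy of [9], restricted to the support of its state.

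**(G2)** [10], [11] The same holds with $n$ an absolute constant, and with $1/2$ replaced by an absolute rational constant $\omega_0<1$. We use this only for Theorem 2, and there we do not need the commutation property.

**(G3)** [12] If $\omega(G)\le1/2$ and $k\ge2$, the $k$-fold parallel repetition of $G$ has value at most $c\log(2n)\,k^{-1/4}\log k$, with $c$ universal.

Repetition preserves perfection, by tensoring the projections. Hence $1/2$ in (G1) can be replaced by any positive rational.

**Norms.** The following facts hold uniformly in the size of the matrices.

**(N1)** Norms of complex linear maps between Schatten classes, or their direct sums, satisfy the Riesz–Thorin interpolation inequality [17].

**(N2)** For $1<q<\infty$ the Schatten norm is uniformly convex [18]. That is, if $\|X\|_q,\|X'\|_q\le1$ and $\|(X+X')/2\|_q\to1$, then $\|X-X'\|_q\to0$.

**(N3)** For $1<q<\infty$, the Mazur map $Z\mapsto\operatorname{sgn}(Z)|Z|^{q/2}$ is uniformly continuous from the Hermitian unit ball of $\|\cdot\|_q$ to that of $\|\cdot\|_2$ [19].

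**(N4)** Let $(Q_{ij})$ be real positive semidefinite, and let $w_i$ be vectors of norm at most one in a real Hilbert space. The little Grothendieck inequality [20] states that
$$\sum_{i,j} Q_{ij}\langle w_i,w_j\rangle\le\frac\pi2\max_{\epsilon_i=\pm1}\sum_{i,j} Q_{ij}\epsilon_i\epsilon_j.$$

We also use the elementary bound
$$\Big\|\sum_jX_jZY_j\Big\|_\infty\le\Big\|\sum_jX_jX_j^*\Big\|_\infty^{1/2}\,\|Z\|_\infty\,\Big\|\sum_jY_j^*Y_j\Big\|_\infty^{1/2}.\tag{5}$$
For matrices we write $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$, $[X,Y]=XY-YX$ and $X\circ Y=(XY+YX)/2$.

## Appendix B: Proof of Theorems

### A. Proof of Proposition 1

(a) Take $S,T$ as in (2). Regarding $\mathbb C^r$ as $\mathbb R^{2r}$ preserves real polynomial expressions and repeats each singular value twice. It preserves the ratio $\|D_p(S)\{T\}\|_q/\|T\|_q$, so we may assume $S,T$ real symmetric.

We use Gaussian second quantization. Let $g,g'$ be independent standard Gaussian vectors. On square integrable functions of $g$ define
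$$(\Gamma_if)(g)=\mathbb E_{g'}f\big(S_ig+(I-S_i^2)^{1/2}g'\big).$$
The vectors $g$ and $S_ig+(I-S_i^2)^{1/2}g'$ form an exchangeable pair. Hence $\Gamma_i$ is a self-adjoint contraction that preserves nonnegativity. The linear functions form an invariant subspace on which $\Gamma_i$ acts as $S_i$. Extending $T_i$ by zero outside this subspace gives $D_p(\Gamma)\{T\}=D_p(S)\{T\}\oplus0$.

Let $P_k$ project onto the step functions of a finite partition, with $P_k\to I$ strongly. In the basis of normalized indicators, $P_k\Gamma P_k$ is a multigraph. Since $T$ has finite rank, (1) gives the trace norm limits
$$P_kTP_k\to T,\qquad D_p(P_k\Gamma P_k)\{P_kTP_k\}\to D_p(\Gamma)\{T\}.$$
Multigraphs of a given size form a convex set with nonempty interior among real symmetric tuples. Their Lipschitz constant therefore bounds the derivative in every real symmetric direction. This proves (a).

(b) The first inequality follows from (1). For the second, fix a word $w=t_{i_k}\cdots t_{i_1}$ with $1\le k\le K$. Let $S$ be the path on nodes $0,\dots,k$ whose edge $\{j-1,j\}$ has class $i_j$ and weight $1/2$.

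The $(k,0)$ entry of $p(\lambda S)-p(0)$ is a polynomial in $\lambda$ of degree at most $K$. Its coefficient of $\lambda^k$ is $2^{-k}c_w$, and on $[-1,1]$ it is bounded by $m(K+1)L_q(p)$. By Bernstein's growth inequality, its modulus on the unit disc is at most $(1+\sqrt2)^K$ times this bound. Cauchy's estimate gives $|c_w|\le5^Km(K+1)L_q(p)$. Now sum over the at most $Km^K$ nonempty words. ∎

### B. Proof of Theorem 1

We use the standard compression to a Krylov space, as in [21]. Given a subspace $V_0$, let $V$ be the span of all $w(S)V_0$ with $|w|<K$. Then $\dim V\le d_K\dim V_0$. The compression $S'$ of $S$ to $V$ is a normalized model, and
$$w(S')v=w(S)v\qquad(v\in V_0,\ |w|<K).\tag{6}$$
If every $T_i$ is Hermitian with range in $V_0$, then (1) and (6) give $D_p(S)\{T\}=D_p(S')\{T\}\oplus0$.

For $q=1$, convexity shows that the maximum in (2) is attained at a tuple of total rank one. We can then take $\dim V_0=1$.

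For $s=\infty$, choose unit vectors $u,v$ with $|u^*D_p(S)\{T\}v|=\|D_p(S)\{T\}\|_\infty$, and let $V_0$ be their span. Compress both $S$ and $T$ to $V$. By (6), each term $u^*a(S)T_ib(S)v$ is unchanged, while $\|T\|_q$ does not increase. This proves (a).

For (b), let $\|T\|_q\le1$. Write $T=T'+T''$, where $T'$ retains the $j$ eigenvalues of $\bigoplus_iT_i$ of largest modulus. Then $\|T''\|_\infty\le j^{-1/q}$, so
$$\|T''\|_s\le\|T''\|_q^{q/s}\|T''\|_\infty^{1-q/s}\le j^{1/s-1/q}.$$
The ranges of the $T'_i$ span a space of dimension at most $j$. Thus $T'$ contributes at most $L_{q,s}^{(jd_K)}(p)$, and $T''$ contributes at most $\beta(p)j^{1/s-1/q}$. ∎

### C. Isolating a Partial Derivative

Suppose the generators of $p(u,z)$ are divided into two groups. Let $\Lambda_q(p)$ be the supremum of $\|D_p(S)\{T\}\|_q$ over all normalized models and all Hermitian $T$ with $\|T\|_q\le1$ that perturb only the group $z$.

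**Lemma 1.** *Let $q<\infty$ and $1<\alpha<\alpha'$. Suppose an algorithm maps $\mathsf M$ to a filter $p(u,z)$ and an algebraic number $\lambda>0$, with $\Lambda_q(p)\ge\alpha'\lambda$ if $\mathsf M$ halts and $\Lambda_q(p)\le\lambda$ otherwise. Then an algorithm produces a filter with $L_q\ge\alpha$ if $\mathsf M$ halts and $L_q\le1$ otherwise. This filter has the order of $p$, and is symmetric if $p$ is.*

*Proof.* Form $p^{[k]}$ by replacing each generator in the group $u$ with the average of $k$ new generators. An average of Hermitian contractions is a Hermitian contraction. By Hölder's inequality, averaging multiplies the norm of a perturbation by at most $k^{-1/q}$. The chain rule gives
$$\Lambda_q(p)\le L_q(p^{[k]})\le\Lambda_q(p)+\beta(p)k^{-1/q},$$
where the lower bound follows by making the copies equal. Choose a rational $\lambda'\in(\lambda,\lambda\alpha'/\alpha)$, and then $k$ with $\lambda+\beta(p)k^{-1/q}\le\lambda'$. Output $p^{[k]}/\lambda'$. ∎

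### D. Proof of Theorem 2

We first express a game through squares of affine polynomials. That second moments of projections can encode measurements is a familiar idea; see [22]. Introduce a generator $u_{x,a}$ for each question and answer.

**Lemma 2.** *For each $(x,y)\in\Omega$ there are rational affine polynomials $g_1,\dots,g_{n_0}$ in the $u_{x,a}$ and $u_{y,b}$ with the following properties. Their coefficients depend only on $n$ and $W_{xy}$, and $n_0$ depends only on $n$. For Hermitian contractions $U$ and Hermitian $Y$ with $\|Y\|_2=1$, put*
$$Q_{xy}(U,Y)=\sum_k\|g_k(U)\circ Y\|_2^2.$$

*(a) If $G$ is perfect, then $Q_{xy}=4n^2$ at $U_{x,a}=2E_{x,a}-I$ and $Y=d^{-1/2}I$.*

*(b) If $\omega(G)\le\omega_0$, then $\mathbb E\,Q_{xy}\le4n^2-\gamma$ for all $U,Y$, where $\gamma=(1-\omega_0)^2/(8n^2)$.*

*Proof.* For vectors $w_0,w_{x,a},w_{y,b}$ in a real Hilbert space, put $v_{x,a}=(w_0+w_{x,a})/2$, and likewise for $y$. Define
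$$N=2n^2\|w_0\|^2+n\sum_a\|w_{x,a}\|^2+n\sum_b\|w_{y,b}\|^2,$$
$$R=\Big\|\sum_av_{x,a}-w_0\Big\|^2+\Big\|\sum_bv_{y,b}-w_0\Big\|^2+\sum_{(a,b)\notin W_{xy}}\langle v_{x,a},v_{y,b}\rangle .$$
By Cauchy–Schwarz, the first two terms of $R$ add up to at most $N/2$, and the last is at most $N/4$. So $N-R$ is a positive semidefinite rational form. It is a sum of squares of rational linear forms, by completing squares and writing each positive rational weight as a sum of rational squares.

Replace $w_0$ by $1$ and the other vectors by the corresponding generators. This defines the $g_k$, which we pad with zeros to a common number $n_0$. Then $Q_{xy}=N-R$ at
$$w_0=Y,\qquad w_{x,a}=U_{x,a}\circ Y.$$
In case (a) we have $N=4n^2$ and $R=0$.

For (b), put $E_{x,a}=(I+U_{x,a})/2$, which lies between $0$ and $I$. Define
$$F_x=\sum_aE_{x,a},\qquad\chi_{x,a}=\tfrac12[E_{x,a},Y],\qquad\delta_x=\sum_a\big(1-\|w_{x,a}\|_2^2\big).$$
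The decompositions $E_{x,a}Y=v_{x,a}+\chi_{x,a}$ and $U_{x,a}Y=w_{x,a}+2\chi_{x,a}$ are into Hermitian and skew-Hermitian parts, which are orthogonal. Since $\|U_{x,a}Y\|_2\le1$, we get $\sum_a\|\chi_{x,a}\|_2^2\le\delta_x/4$. Consequently
$$\zeta_x^2:=\|(F_x-I)Y\|_2^2\le\Big\|\sum_av_{x,a}-w_0\Big\|_2^2+\frac n4\delta_x .$$
Also $\operatorname{tr}(YE_{x,a}YE_{y,b})=\langle v_{x,a},v_{y,b}\rangle-\langle\chi_{x,a},\chi_{y,b}\rangle$, and this number is nonnegative. Hence
$$0\le\ell_{xy}:=\sum_{(a,b)\notin W_{xy}}\operatorname{tr}(YE_{x,a}YE_{y,b})\le\sum_{(a,b)\notin W_{xy}}\langle v_{x,a},v_{y,b}\rangle+\frac n8(\delta_x+\delta_y).$$
Adding these estimates gives
$$\ell_{xy}+\zeta_x^2+\zeta_y^2\le R+n(\delta_x+\delta_y)=4n^2-Q_{xy}=:\Delta_{xy}.\tag{7}$$

We now round to a strategy. By functional calculus, let $H_x=\max(F_x,I)^{-1/2}$ and $A_{x,a}=H_xE_{x,a}H_x$. Then $\sum_aA_{x,a}=\bar F_x:=\min(F_x,I)$.

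The scalar functions defining $H_x$ and $\bar F_x$ take values in $[0,1]$, and at each $f\ge0$ they differ from $1$ by at most $|f-1|$. Therefore both $H_xYH_y$ and $\bar F_xY\bar F_y$ lie within $\zeta_x+\zeta_y$ of $Y$ in Frobenius norm. By (7),
$$\sum_{a,b}\operatorname{tr}(YA_{x,a}YA_{y,b})=\langle Y,\bar F_xY\bar F_y\rangle\ge1-\sqrt{2\Delta_{xy}} .$$
The losing answers contribute
$$\sum_{(a,b)\notin W_{xy}}\big\|E_{x,a}^{1/2}H_xYH_yE_{y,b}^{1/2}\big\|_2^2\le2\ell_{xy}+2n^2(\zeta_x+\zeta_y)^2\le4n^2\Delta_{xy}.$$
Put $\Delta=\mathbb E\Delta_{xy}$. Equation (4) and Jensen's inequality give $1-\omega_0\le\sqrt{2\Delta}+4n^2\Delta$. If $\Delta<\gamma$, both terms on the right are below $(1-\omega_0)/2$, which is a contradiction. ∎

To pass from exponent $2$ to other exponents we use the Mazur map, as is done for spectral gaps in [23].

**Lemma 3.** *Let $1<q'<\infty$. Consider a sequence of pairs $(A,Z)$ of Hermitian matrices of arbitrary sizes, with $\|A\|_\infty$ bounded, $\|Z\|_{q'}=1$ and $\|[A,Z]\|_{q'}\to0$. Put $Y=\operatorname{sgn}(Z)|Z|^{q'/2}$. Then*
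$$\|[A,Y]\|_2\to0,\qquad\|A\circ Z\|_{q'}^{q'}-\operatorname{tr}(|A|^{q'}Y^2)\to0 .$$

*Proof.* Fix $h>0$. For $\vartheta\in[0,h)$, let $P_j$ be the spectral projection of $A$ on $[\vartheta+jh,\vartheta+(j+1)h)$. The matrices
$$Z_\vartheta=\sum_jP_jZP_j,\qquad A_\vartheta=\sum_j(\vartheta+jh)P_j$$
commute, and $\|A-A_\vartheta\|_\infty\le h$.

In an eigenbasis of $A$, the average of $Z_\vartheta$ over $\vartheta$ is obtained by multiplying the entries of $Z$ by $(1-|\lambda-\lambda'|/h)_+$. Here $\lambda,\lambda'$ are the corresponding eigenvalues of $A$. This function is the Fourier transform of the Fejér probability density $\phi_h$, so the average equals $\int e^{itA}Ze^{-itA}\phi_h(t)\,dt$. Its distance from $Z$ is at most
$$\int\min\big(2,|t|\,\|[A,Z]\|_{q'}\big)\,\phi_h(t)\,dt,$$
which tends to zero. We can therefore choose $\vartheta$ along the sequence so that $\|Z_\vartheta\|_{q'}\to1$.

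The map $X\mapsto\sum_jP_jXP_j$ is a contractive projection. Hence $\|(Z+Z_\vartheta)/2\|_{q'}\ge\|Z_\vartheta\|_{q'}$, and (N2) gives $\|Z-Z_\vartheta\|_{q'}\to0$.

Both expressions in the lemma vanish for the commuting pair $(A_\vartheta,Z_\vartheta)$. Both are uniformly continuous in $A$ for $\|\cdot\|_\infty$ and in $Z$ for $\|\cdot\|_{q'}$, independently of the size. This follows from (N3) and polynomial approximation of $|\cdot|^{q'}$. Taking the limit along the sequence and then $h\to0$ proves the lemma. ∎

*Proof of Theorem 2.* Take $G$ from (G2). Since $n$ is fixed, only finitely many coefficient lists occur in Lemma 2.

Near $t=0$ we have $|1+t|^{q'}+|1-t|^{q'}=2+q'(q'-1)t^2+O(t^4)$. We can thus fix a rational $\epsilon>0$ such that, with $\tau=q'(q'-1)\epsilon^2$,
$$\Big\|\sum_{k,\pm}|I\pm\epsilon g_k(U)|^{q'}-2n_0I-\tau\sum_kg_k(U)^2\Big\|_\infty\le\frac{\tau\gamma}4\tag{8}$$
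for all these lists and all Hermitian contractions $U$.

For Hermitian $Z$ with $\|Z\|_{q'}=1$ and a positive integer $\kappa$, define
$$J_{xy}(U,Z)=\sum_{k,\pm}\|(I\pm\epsilon g_k(U))\circ Z\|_{q'}^{q'}+\kappa\sum_j\|U_j\circ Z\|_{q'}^{q'} ,\tag{9}$$
where $j$ runs through the $2n$ indices $(x,a)$ and $(y,b)$. Let $Y=\operatorname{sgn}(Z)|Z|^{q'/2}$, so that $\|Y\|_2=1$. We claim that for some $\kappa$ depending only on $q$, all $U,Z$ satisfy
$$J_{xy}(U,Z)\le2n_0+2n\kappa+\tau\big(Q_{xy}(U,Y)+\gamma/2\big).\tag{10}$$

Suppose not. Take violations with $\kappa\to\infty$, and pass to a subsequence with a fixed coefficient list. The first sum in (9) is bounded and $\|U_j\circ Z\|_{q'}\le1$. Hence $\|U_j\circ Z\|_{q'}\to1$ for every $j$, and the first sum exceeds $2n_0+\tau(Q_{xy}+\gamma/2)$.

By (N2), applied to $U_jZ$ and $ZU_j$, we get $\|[U_j,Z]\|_{q'}\to0$. Lemma 3 therefore applies to each $I\pm\epsilon g_k(U)$. Together with (8), it bounds the first sum by
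$$2n_0+\tau\Big(\sum_k\|g_k(U)Y\|_2^2+\frac\gamma4\Big)+o(1)=2n_0+\tau\Big(Q_{xy}+\frac\gamma4\Big)+o(1).$$
The equality uses $\|[g_k(U),Y]\|_2\to0$. This contradiction proves (10). The constants $\epsilon$ and $\kappa$ do not depend on $\mathsf M$, so they can be built into the algorithm.

For each entry of $\Omega$, list the polynomials $1\pm\epsilon g_k$ and $\kappa$ copies of each $u_j$ in (9). Let $(f_\nu)$ be the combined list. With new generators $z_\nu$, set
$$p(u,z)=\sum_\nu f_\nu(u)\circ z_\nu .$$
This filter is symmetric and has order two. Its derivative in $z$ is $T\mapsto\sum_\nu f_\nu(U)\circ T_\nu$, whose adjoint on Hermitian matrices is $Z\mapsto(f_\nu(U)\circ Z)_\nu$. By duality,
$$\Lambda_q(p)^{q'}=|\Omega|\,\sup_{U,Z}\mathbb E\,J_{xy}(U,Z).$$

Put $\mu=2n_0+2n\kappa+\tau(4n^2-\gamma/2)$. If $\mathsf M$ does not halt, (10) and Lemma 2(b) bound the supremum by $\mu$. If $\mathsf M$ halts, take $U=2E-I$ and $Z=d^{-1/q'}I$. Then (8) and Lemma 2(a) show that the supremum is at least $\mu+\tau\gamma/4$.

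Apply Lemma 1 with $\lambda=(|\Omega|\mu)^{1/q'}$ and $\alpha'=(1+\tau\gamma/(4\mu))^{1/q'}$. Any $c_q\in(0,\alpha'-1)$ works. ∎

### E. Proof of Proposition 2

Write $p=c_0+\sum_jb_jt_j+\sum_{i,j}c_{ij}t_it_j$. Passing to the adjoint of (1) gives
$$L_2(p)^2\le\sup_{S,\ \|Z\|_2=1}\ \sum_j\Big\|b_jZ+\sum_i(c_{ij}S_iZ+c_{ji}ZS_i)\Big\|_2^2 .$$
The right side is a real positive semidefinite form in the vectors $Z,S_iZ,ZS_i$, all of norm at most one. By (N4) there are signs $\epsilon_i,\epsilon_i'$ such that
$$L_2(p)^2\le\frac\pi2\|h\|^2,\qquad h_j=b_j+\sum_i(c_{ij}\epsilon_i+c_{ji}\epsilon_i').$$
Here a global change of sign has made the sign attached to $Z$ positive.

Take $S_i=\operatorname{diag}(\epsilon_i,\epsilon_i')$, and let $T_j$ have zero diagonal and both off-diagonal entries equal to $h_j$. Then $\|T\|_2=\sqrt2\|h\|$, and the $(1,2)$ entry of $D_p(S)\{T\}$ is $\|h\|^2$. Hence $\|h\|\le\sqrt2L_2^{(2)}(p)$, which proves the first bound.

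If $c_{ij}=c_{ji}$, apply (N4) to the vectors $Z$ and $S_i\circ Z$ instead. Then $h$ is the gradient of the scalar polynomial at a vertex of $[-1,1]^m$, so $\|h\|\le L_2^{(1)}(p)$. ∎

### F. Proof of Theorem 3

By adding answers that always lose, we identify the answer set with $\mathbb F_2^\ell$. Take generators $u_{x,\sigma}$ for $\sigma\in\mathbb F_2^\ell$, and define
$$e_{x,a}=2^{-\ell}\sum_\sigma(-1)^{a\cdot\sigma}u_{x,\sigma}.$$
We use the same symbols for their values at Hermitian contractions. Parseval's identity gives
$$\sum_ae_{x,a}^2=2^{-\ell}\sum_\sigma U_{x,\sigma}^2\preceq I.\tag{11}$$
This way of obtaining measurements comes from linearity testing with entangled players [24]. By (4), every matrix $Z$ satisfies
$$\mathbb E\sum_{(a,b)\in W_{xy}}\|e_{x,a}Ze_{y,b}\|_2^2\le\omega(G)\|Z\|_2^2 .\tag{12}$$
If $G$ is perfect, the *perfect assignment* $U_{x,\sigma}=\sum_a(-1)^{a\cdot\sigma}E_{x,a}$ gives $e_{x,a}=E_{x,a}$. Define
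$$\mathcal T(Z)=\mathbb E\sum_{(a,b)\in W_{xy}}e_{y,b}\,e_{x,a}\,Z\,e_{y,b}\,e_{x,a}.$$

**Lemma 4.** *At all Hermitian contractions, $\|\mathcal T\|_{\infty\to\infty}\le1$, and for $1<q<\infty$,*
$$\|\mathcal T\|_{q\to q}\le\omega(G)^{\theta},\qquad\theta=2\min(1/q,1/q').$$
*At a perfect assignment, $\mathcal T(I)=I$.*

*Proof.* Fix $(x,y)$ and put $f_{ab}=e_{y,b}e_{x,a}$. By (11), both $\sum f_{ab}f_{ab}^*$ and $\sum f_{ab}^*f_{ab}$ are at most $I$. By (5), $\mathcal T$ and its adjoint are contractions for $\|\cdot\|_\infty$. So $\mathcal T$ is also a contraction for $\|\cdot\|_1$. Next,
$$\langle X,\mathcal T(Z)\rangle=\mathbb E\sum_{(a,b)\in W_{xy}}\langle e_{y,b}Xe_{x,a},\,e_{x,a}Ze_{y,b}\rangle .$$
Cauchy–Schwarz and (12), applied to $X^*$ and $Z$, give $\|\mathcal T\|_{2\to2}\le\omega(G)$. Now use (N1).

At a perfect assignment the $f_{ab}$ are projections that sum to $I$ and vanish outside $W_{xy}$. Thus $\mathcal T(I)=I$. ∎

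*Proof of Theorem 3.* Use (G1) and (G3) to make the value at most a small fixed rational $\omega_1$ when $\mathsf M$ does not halt.

For $q>2$ take $p=\mathcal T(z)$, of order at most five. By Lemma 4, $\Lambda_q(p)\ge1$ if $\mathsf M$ halts and $\Lambda_q(p)\le\omega_1^{\theta}$ otherwise.

For $q\le2$, use a separate generator for each entry of $\Omega$ and each winning pair, and take
$$p=\sum_{(x,y)\in\Omega}\ \sum_{(a,b)\in W_{xy}}e_{x,a}\,z_{xyab}\,e_{y,b}.$$
Its derivative in $z$ has norm at most $1$ for exponent $1$, because $\|e_{x,a}\|_\infty\le1$. For exponent $2$ its norm is at most $(|\Omega|\omega(G))^{1/2}$, by (12) applied to the adjoint. If $\mathsf M$ does not halt, (N1) gives $\Lambda_q(p)\le(|\Omega|\omega_1)^{1/q'}$.

If $\mathsf M$ halts, use the perfect assignment and the projections $T_{xyab}=E_{x,a}E_{y,b}$. Then $\|T\|_q=(|\Omega|d)^{1/q}$, and the derivative equals $|\Omega|I$. Hence $\Lambda_q(p)\ge|\Omega|^{1/q'}$.

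In both constructions the ratio of the two bounds exceeds $\alpha$ when $\omega_1$ is small. Lemma 1 completes the proof. ∎

### G. Proof of Theorem 4

We alternate $\mathcal T$ with a map that duplicates a perturbation without increasing its operator norm.

**Duplication.** Take $G$ from (G1). With four new generators $\xi_0,\dots,\xi_3$, define
$$v_1=\xi_3\frac{1+\xi_0}2\xi_1,\qquad v_2=\xi_3\frac{1-\xi_0}2\xi_2,\qquad\mathcal R(Z)=v_1Zv_1^*+v_2Zv_2^*,$$
where the star reverses words. At Hermitian contractions,
$$v_1v_1^*+v_2v_2^*\preceq\xi_3\frac{1+\xi_0^2}2\xi_3\preceq I.$$
So $\|\mathcal R\|_{\infty\to\infty}\le1$ by (5), and $\|\mathcal R\|_{q\to q}\le2$ by the triangle inequality.

Fix an integer $\nu\ge2/\theta$ and put $\mathcal U=\mathcal T^\nu\mathcal R$. By Lemma 4, $\mathcal U$ is always a contraction for the operator norm. If $\mathsf M$ does not halt, then
$$\|\mathcal U\|_{q\to q}\le1/2.\tag{13}$$

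**Reduction to two generators.** Label the generators $u_{x,\sigma}$ and $\xi_i$ by distinct nonzero elements of some $\mathbb F_2^{\ell'}$. Fix distinct rationals $\lambda_\sigma\in[-1,1]$ for $\sigma\in\mathbb F_2^{\ell'}$. For each label $j$ we need a rational polynomial $h_j$ with
$$|h_j|\le1\text{ on }[-1,1],\qquad h_j(\lambda_\sigma)=(-1)^{j\cdot\sigma}.$$
To construct it, let $f$ be the Lagrange polynomial equal to $1$ at the nodes with positive sign and $0$ at the others. Choose a positive integer $R\ge\max_{[-1,1]}f^2$, and set
$$h_j=1-2(1-f^2)^2(1-f^2/R)^{2R}.$$
The required bound follows from $|1-t|(1-t/R)^R\le|1-t|e^{-t}\le1$ for $0\le t\le R$.

In $\mathcal U$, replace the generator with label $j$ by $h_j(t_2)\,t_1\,h_j(t_2)$. On every normalized model this is a Hermitian contraction, so the bounds on $\mathcal U$ remain valid. Define
$$p_0=t_1,\qquad p_{k+1}=\mathcal U(p_k).$$
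The orders grow at most linearly in $k$, and $\|p_k(S)\|_\infty\le1$.

**The case in which $\mathsf M$ does not halt.** Expand $\mathcal U(Z)=\sum_ic_ia_iZb_i$, with words $a_i,b_i$ in $t_1,t_2$. Put $B=\sum_i|c_i|(|a_i|+|b_i|)$. The product rule, (13) and $\|p_k(S)\|_\infty\le1$ give
$$\|D_{p_{k+1}}(S)\{T\}\|_q\le\tfrac12\|D_{p_k}(S)\{T\}\|_q+B\|T\|_q$$
for all $T$, Hermitian or not. By induction the derivative has norm at most $2B+1$. This bounds both $L_q(p_k)$ and $I_q(p_k)$. Choose $C\ge2B+1$ large enough that the order of $p_k$ is at most $Ck$ for all $k\ge1$.

**The case in which $\mathsf M$ halts.** Fix $k$. Let $\mathcal H$ have orthonormal vectors $|\iota\rangle$ and $|\iota\rangle'$ for all strings $\iota$ over $\{1,2\}$ of length at most $k$. Assign the following Hermitian contractions.

- For $i=1,2$, the operator $\xi_i$ exchanges $|\iota\rangle$ and $|\iota i\rangle'$ whenever $|\iota|<k$, and annihilates the other basis vectors.
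- The operator $\xi_3$ exchanges $|\iota\rangle$ and $|\iota\rangle'$.
- The operator $\xi_0$ is $-1$ on the vectors $|\iota2\rangle'$ and $+1$ on the other basis vectors.

Then $v_i|\iota\rangle=|\iota i\rangle$ for $|\iota|<k$. Let $\Pi_j$ project onto the span of the $|\iota\rangle$ with $|\iota|=j$. We have $\mathcal R(\Pi_j)=\Pi_{j+1}$ for $j<k$.

On $\mathbb C^d\otimes\mathcal H$, use the perfect assignment on the first factor and the $\xi_i$ on the second. By Lemma 4, $\mathcal T$ fixes each $I\otimes\Pi_j$. Hence
$$\mathcal U^k(I\otimes\Pi_0)=I\otimes\Pi_k.\tag{14}$$

Let $V_j$ be the matrix just assigned to label $j$. Set $V_0=I$, and $V_j=0$ for the remaining unused labels. Take $S_1=\bigoplus_jV_j$. Let $S_2$ act only on the index $j$, with eigenvalue $\lambda_\sigma$ on the character $j\mapsto(-1)^{j\cdot\sigma}$. Then $h_j(S_2)$ translates the index by $j$, so
$$h_j(S_2)\,S_1\,h_j(S_2)=\bigoplus_iV_{i+j}.$$

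The block of $p_k(S)$ with index $0$ is therefore $\mathcal U^k(V_0)$, with $\mathcal U$ evaluated at the $V_j$, $j\ne0$. This remains true when $V_0$ varies. Perturb $S_1$ by the matrix $H$ that equals $I\otimes\Pi_0$ in block $0$ and vanishes elsewhere. By (14), block $0$ of the derivative is a projection of rank $d2^k$, whereas $H$ is a projection of rank $d$. Thus $L_q(p_k)\ge2^{k/q}$. Since $HS_1=H$, also $I_q(p_k)\ge2^{k/q}$. ∎

### H. Proof of Theorem 5

Let $a$ and $b$ be the entries of $p(S)\mathbf x$ and $p(\tilde S)\mathbf x$ at one node. Since $\mathbf x$ and $-\mathbf x$ have the same law,
$$2\,\mathbb E(a_+-b_+)^2=\mathbb E(a-b)^2-2\,\mathbb E\max(-ab,0).$$
The first term on the right sums over the nodes to $\|p(\tilde S)-p(S)\|_2^2$. This gives the upper bound $L_2(p)/\sqrt2$.

For the lower bound, take $S$ in the interior of the set of multigraphs, and let $\tilde S=S+\epsilon T$ with $T$ real symmetric. We have
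$$\max(-ab,0)\le(a-b)^2\,\mathbf 1_{\{ab<0\}},\qquad(a-b)^2=O(\epsilon^2\|\mathbf x\|^2).$$
The indicator tends to zero for every $\mathbf x$. By dominated convergence the correction term is $o(\epsilon^2)$. The stability ratio therefore tends to $\|D_p(S)\{T\}\|_2/(\sqrt2\|T\|_2)$. Take the supremum and apply Proposition 1(a). ∎
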